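# Online Learning to Rank When Sorting Is Not Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank with an unknown click model is well understood when the best list is the one sorted by attraction. In the stochastic click bandits of Zoghi et al. (2017), this property is the last of six assumptions. We ask how far their guarantees extend under the other five, and we determine the minimax regret up to universal constants. With $K$ positions, enough items, and a horizon $T$ long enough to sort them, it is

$$\Theta\!\left(\frac{T}{T^{1/(K+1)}-1}\right).$$

This is of order $KT/\log T$ until $T$ is exponential in $K$, and of order $T^{K/(K+1)}$ afterwards. If lists receive at most one click in expectation, the regret is linear at every horizon polynomial in $K$. The lower bounds hold even when the attraction probabilities are known. We also show that any algorithm that is consistent in the larger class has regret exponential in $K$ on an instance of the cascade model.

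## 1. Introduction

In online learning to rank, an agent repeatedly shows $K$ out of $L$ items and learns from the clicks. A missing click is ambiguous, because the item may have been unattractive or unexamined. Early algorithms resolved this ambiguity by committing to one click model (Kveton et al., 2015; Lagrée et al., 2016).

Zoghi et al. (2017) showed that no such commitment is needed. Their algorithm, BatchRank, has regret that is logarithmic in $T$ and polynomial in $K$, $L$ and the inverse gap, in every model that satisfies six assumptions. Later algorithms improved the bound and relaxed the model (Lattimore et al., 2018; Li et al., 2019; Gauthier et al., 2022).

All of these algorithms sort the items by attraction. Their analyses either assume that the sorted list is optimal or measure regret against it. In the framework of Zoghi et al., the first five assumptions describe the user, and the sixth, *optimal examination*, amounts to the optimality of sorting. The sixth can fail for a simple user who tends to leave after an attractive item. The first five still make the order of the items easy to learn and still constrain examination strongly, so one may hope that they suffice for efficient learning. We show that they do not, and we measure what they do provide.

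Our contributions are as follows.

- We prove lower bounds of order $KT/\log T$ and $T^{K/(K+1)}$ under the first five assumptions. If no list receives more than $\rho$ clicks in expectation, the first bound becomes $\rho T\log(2K/\rho)/\log T$.
- We give algorithms that match these bounds up to universal constants. The key step is a thinning lemma, which shows that a small family of tested sets certifies a near-optimal list.
- We construct a cascade model on which BatchRank has regret $\mathrm{poly}(L)\log T$, while every algorithm that is consistent under the five assumptions has asymptotic regret at least $\binom{L-1}{K-1}\log T/\mathrm{poly}(L)$.

We write $[n]=\{1,\dots,n\}$, and $w(S)=\sum_{d\in S}w(d)$ for a function $w$ on items. Vectors are compared coordinatewise. Logarithms are natural unless a base is shown.

## 2. Background

A *list* $\mathcal R=(d_1,\dots,d_K)$ consists of distinct items from $[L]$, where $2\le K\le L$. We write $S_k=\{d_1,\dots,d_k\}$ and call $S_0=\emptyset,\dots,S_{K-1}$ the *prefixes* of the list. Item $d$ is attractive with probability $\alpha(d)$. We label the items so that $\alpha(1)>\dots>\alpha(L)$, and we set $\alpha(L+1)=0$. The agent does not know this labeling. The *sorted list* is $(1,\dots,K)$.

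### 2.1 Position-Based and Cascade Models

In the position-based model (Richardson et al., 2007), position $k$ is examined with a probability that depends only on $k$ and is nonincreasing in $k$. In the cascade model (Craswell et al., 2008), the user leaves after the first attractive item. Position $k$ is then examined with probability $\prod_{d\in S_{k-1}}(1-\alpha(d))$. The sorted list maximizes the expected number of clicks in both models.

### 2.2 Dynamic Bayesian Network Model

In the model of Chapelle and Zhang (2009), a click on item $d$ satisfies the user with probability $\sigma(d)$, and an unsatisfied user continues with probability $\gamma$. Position $k$ is examined with probability

$$\gamma^{k-1}\prod_{d\in S_{k-1}}(1-\alpha(d)\sigma(d)).$$

Sorting can be far from optimal here, even when $\sigma$ is nondecreasing in $\alpha$. Let $\gamma=\alpha(1)=\sigma(1)=1$, and let $\sigma(d)=0$ and $\alpha(d)\ge1/2$ for $d>1$. The sorted list receives one click. Moving item 1 to the last position yields at least $(K+1)/2$ clicks in expectation.

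## 3. Online Learning to Rank in Monotone Click Models

### 3.1 Stochastic Click Bandit

At each time $t$, binary attraction indicators $A_t(d)$ and examination indicators $X_t(\mathcal R,k)$ are drawn, i.i.d. over time. The agent chooses a list $\mathcal R_t$ based on its past observations. It then observes the click $X_t(\mathcal R_t,k)A_t(d_k)$ at each position $k$. Let $\chi(\mathcal R,k)=\mathbb E[X_t(\mathcal R,k)]$. We number the assumptions as Zoghi et al. do.

1. The indicators $A_t(d)$ are independent, with means $\alpha(d)$.
2. Position $k$ of list $\mathcal R$ is clicked with probability $\chi(\mathcal R,k)\alpha(d_k)$.
3. *Order-independent examination.* $X_t(\mathcal R,k)$ depends on the list only through $S_{k-1}$. We write it as $X_t(S_{k-1})$, and its mean as $\chi(S_{k-1})$.
4. *Decreasing examination.* $\chi(S\cup\{d\})\le\chi(S)$.
5. *Correct examination scaling.* $\chi(S\cup\{d\})\le\chi(S\cup\{e\})$ for $d,e\notin S$ with $\alpha(d)\ge\alpha(e)$.
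6. *Optimal examination.* Some optimal list $\mathcal R^*$ satisfies $\chi(\mathcal R,k)\ge\chi(\mathcal R^*,k)$ for all $\mathcal R$ and $k$.

Assumption 3 is stated in the form that their analysis uses. A list is optimal if it maximizes the expected reward

$$r(\mathcal R)=\sum_{k=1}^K\chi(S_{k-1})\alpha(d_k).$$

We denote the maximum by $r^*$. The regret is $R(T)=Tr^*-\mathbb E\sum_{t=1}^T r(\mathcal R_t)$.

### 3.2 Monotone Click Bandit

We call an instance *monotone* if it satisfies Assumptions 1–5 and $\chi(\emptyset)=1$. The cascade model is monotone. So are the position-based model with its first position always examined, and the model of Section 2.2 with $\sigma$ nondecreasing in $\alpha$. Any mixture of such users with a common $\alpha$ is also monotone.

Let $N_S(d)=|S\cap[d]|$. We write $S\preceq S'$ if $N_S(d)\le N_{S'}(d)$ for all $d$.

**Lemma 1.** *Assumptions 4 and 5 hold if and only if $S\preceq S'$ implies $\chi(S)\ge\chi(S')$. A monotone instance satisfies Assumption 6 if and only if its sorted list is optimal.*

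*Proof.* Both assumptions are special cases of the implication. Conversely, let $S\preceq S'$. Then $S\setminus S'\preceq S'\setminus S$, so the $i$-th best item of $S\setminus S'$ is less attractive than the $i$-th best item of $S'\setminus S$. Exchange these items one pair at a time, and then add the rest of $S'$. No step increases $\chi$.

Every set of size $k$ satisfies $S\preceq[k]$. Hence the sorted list witnesses Assumption 6 if it is optimal. If $\mathcal R^*$ witnesses the assumption, then $\chi(\mathcal R^*,k)=\chi([k-1])$. This is nonincreasing in $k$, so $r(\mathcal R^*)\le r(1,\dots,K)$ by rearrangement. ∎

For $0<\Delta\le1/L$ and $1\le\rho\le K$, let $\mathcal M(\Delta,\rho)$ be the class of monotone instances with

$$\alpha(d)-\alpha(d+1)\ge\Delta\quad\text{for all }d\in[L],\qquad r^*\le\rho .$$

The choice $\rho=K$ imposes no restriction on the reward. Let $R^\star(T)$ be the minimax regret over $\mathcal M(\Delta,\rho)$, for agents that know $K,L,\Delta,\rho$ and $T$. Throughout,

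$$\lambda=\log(2K/\rho).$$

## 4. Algorithm ProbeRank

ProbeRank first sorts and groups the items. It then measures $\chi$ on a small family of sets, called *probes*. By Lemma 1, each measurement is a lower bound on the examination after any set that the probe dominates. The algorithm commits to the list that is best under these lower bounds.

**Canonical sets.** Suppose that the items are split into groups $G_1,\dots,G_M$ of consecutive items, from the most attractive group to the least. Let

$$z_i(S)=|S\cap(G_1\cup\dots\cup G_i)|,\qquad z_0(S)=0.$$

A set is *canonical* if its members in each group are the least attractive items of that group. Such a set is determined by its count vector $z(S)$. A list is canonical if $S_1,\dots,S_K$ are. The algorithm applies these definitions with the estimated order of the items.

**Probes.** Fix an integer $m\ge1$ and let

$$b=\lfloor\rho/m\rfloor,\qquad \varphi(y)=y+b+\lfloor y/(3m)\rfloor .$$

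Define a grid by $y_0=0$ and $y_{j+1}=\varphi(y_j+1)$. For an integer $y\ge0$, let $\mathrm{up}(y)$ be the smallest grid point that is at least $y$. Since $\varphi$ is increasing,

$$\mathrm{up}(0)=0,\qquad \mathrm{up}(y)\le\varphi(y). \tag{1}$$

The count vectors of canonical sets with fewer than $K$ items are the integer vectors with $0\le z_i-z_{i-1}\le|G_i|$ and $z_M<K$. They are closed under coordinatewise maxima. So, for a canonical set $S$ with $|S|<K$, there is a largest such vector that is at most $\mathrm{up}(z(S))$. The *probe* $U(S)$ is the canonical set with this vector. It depends only on $\mathrm{up}(z(S))$, and

$$z(S)\le z(U(S))\le\mathrm{up}(z(S)). \tag{2}$$

**Algorithm 1 (ProbeRank).** Let $m=\lfloor\log T/(20\lambda)\rfloor$. If $m<8$, show any list throughout. Otherwise let $\eta=\Delta/(4Km)$ and $n=\lceil\eta^{-2}\log T\rceil$, and proceed as follows until time $T$.

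1. Show each item $d$ at the first position $n$ times. Let $\hat\alpha(d)$ be its click rate.
2. Group the items by the value of $\lfloor m\log(1+K\hat\alpha(d)/\rho)\rfloor$.
3. For each probe $U$, show $n$ times a list that starts with $U$, followed by some item $d$. Let $\hat p$ be the click rate of $d$, and set $\hat\chi(U)=\min\{1,\hat p/\hat\alpha(d)\}$, or $1$ if $\hat\alpha(d)=0$.
4. From then on, show the canonical list that maximizes $\sum_k\hat\chi(U(S_{k-1}))\hat\alpha(d_k)$.

For exponentially long horizons, all canonical sets can be explored and probes are not needed.

**Algorithm 2 (long horizons).** Let $u=\lfloor T^{1/(K+1)}/24\rfloor$ and $M=(K-1)u$.

1. Run step 1 of Algorithm 1 with $\eta=\Delta/4$ and $n=\lceil\eta^{-2}\log T\rceil$.
2. Cut $[0,1]$ into $M$ equal intervals, and group the items by the interval that contains $\hat\alpha(d)$.
3. Run the semi-bandit algorithm of Audibert et al. (2014) over the lists whose prefixes are canonical and whose last item is the best remaining one.

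## 5. Analysis

We first explain why the objective of ProbeRank is pessimistic, and then state the regret bounds. Full proofs are in the appendix.

### 5.1 Pessimistic Reward

Suppose that the estimated order of the items is correct.

**Lemma 2.** *If $U$ is canonical and $z(U)\le z(S)$, then $U\preceq S$.*

*Proof.* Let $d\in G_i$, and let $j$ items of $G_i$ be less attractive than $d$. Every set satisfies $N_S(d)\ge\max\{z_{i-1}(S),\,z_i(S)-j\}$, and canonical sets attain equality. The right side is nondecreasing in $z(S)$. ∎

By (2) and Lemmas 1 and 2, every canonical list satisfies

$$\underline r(\mathcal R):=\sum_{k=1}^K\chi(U(S_{k-1}))\alpha(d_k)\le r(\mathcal R). \tag{3}$$

### 5.2 Regret Bounds

Below, $c_1$ and $c_2$ are positive universal constants.

**Theorem 3 (lower bounds).** *The following hold even if the agent knows $\alpha$.*

*(a) If $\Delta\le L^{-4}$, $T\ge K$ and $\log T\le\max\{\rho,\sqrt K\}/700$, then*

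$$R^\star(T)\ge c_1\frac{\rho\lambda T}{\log T}.$$

*(b) If $\rho=K$, $\Delta\le1/(6L)$ and $L\ge1025\,KT^{1/(K+1)}$, then*

$$R^\star(T)\ge c_1T^{K/(K+1)}.$$

The proof (Appendix B) starts from a user with a fixed budget of attention, for whom many lists are equally good. We then raise the examination after one hidden set. Monotonicity forces a change only on nearby sets, so the agent must search a large packing of sets one element at a time.

**Theorem 4 (upper bounds).** *On every instance in $\mathcal M(\Delta,\rho)$:*

*(a) If $T\ge\Delta^{-8}$, Algorithm 1 has regret at most $c_2\,\rho\lambda T/\log T$.*

*(b) If $T\ge24^{K+1}$, Algorithm 2 has regret at most $c_2\,(T^{K/(K+1)}+KL\Delta^{-2}\log T)$.*

The proof of (a) in Appendix C shows that there are $e^{O(m\lambda)}$ probes and that some list has $\underline r\ge r^*-O(\rho/m)$. The second claim is the harder one, because prefixes that are rounded separately need not be nested. We instead delete and delay a few items of the optimal list, which makes room for rounding in all prefixes at once.

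**Corollary 5 (minimax regret).** *Let $\Delta\le L^{-4}$ and $T\ge\Delta^{-8}$. The following hold with universal constants.*

*(a) If $\log T\le\max\{\rho,\sqrt K\}/700$, then*

$$R^\star(T)=\Theta\!\left(\frac{\rho T\log(2K/\rho)}{\log T}\right).$$

*(b) If $\rho=K$ and $L\ge1025\,KT^{1/(K+1)}$, then*

$$R^\star(T)=\Theta\!\left(\frac{T}{T^{1/(K+1)}-1}\right).$$

*Proof.* Part (a) combines Theorems 3(a) and 4(a). For (b), let $x=\log T/(K+1)$, so that the claimed rate is $T/(e^x-1)$.

If $\log T\le K/700$, this rate is $\Theta(KT/\log T)$ and part (a) applies.

If $T\ge24^{K+1}$, the rate is $\Theta(T^{K/(K+1)})$. Theorems 3(b) and 4(b) match, since $KL\Delta^{-2}\log T\le\sqrt T\log T=O(T^{2/3})$.

In the remaining range, $x=\Theta(1)$. The rate and the bounds in Theorems 3(b) and 4(a) are then all $\Theta(T)$. ∎

### 5.3 Regret in the Cascade Model

An agent might hope to pay for generality only when Assumption 6 fails. This is impossible. We call an agent *consistent* on a class if $R(T)=o(T^p)$ for every $p>0$ and every instance in the class.

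**Theorem 6.** *Let $L>K\ge3$ and $\Delta=1/(3KL)$. There is a cascade model in $\mathcal M(\Delta,1)$, with $\alpha(1)\le1-\Delta$, on which every agent that is consistent on $\mathcal M(\Delta,2)$ satisfies*

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ \ge\ \frac{\binom{L-1}{K-1}-1}{6K^2L^2}.$$

The proof is in Appendix D. This instance satisfies all six assumptions, so Theorem 1 of Zoghi et al. bounds the regret of BatchRank on it by $O(K^5L^3\log T)$. For $L=2K$, the constant in Theorem 6 is $4^K/\mathrm{poly}(K)$.

### 5.4 Discussion

Within the range of Corollary 5(a), a per-step regret of $\varepsilon K$ takes $2^{\Theta(1/\varepsilon)}$ steps when $\rho=K$. When $\rho=1$, a per-step regret of $\varepsilon$ takes $K^{\Theta(1/\varepsilon)}$ steps. In particular, for any fixed $p\ge1$ and large $K$, Theorem 3(a) gives regret $\Omega(T/p)$ at $T=K^p$. Under all six assumptions, the regret is instead $O(K\sqrt{LT\log(LT)})$, with no condition on the gap (Li et al., 2019).

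Even the logarithmic saving over linear regret requires both Assumption 5 and a gap.

**Proposition 7.** *Let $4$ divide $K$, and let $T\le2^{K/4-1}$. The minimax regret is at least $KT/30$ over each of the following classes:*

*(i) instances that satisfy Assumptions 1–4 and have all gaps at least $1/(10L)$;*

*(ii) monotone instances with no lower bound on the gaps.*

The proof is in Appendix D.

We have not optimized constants, and Theorem 3(a) is informative only for long lists. Some condition on $L$ is needed in Corollary 5(b), because for fixed $L$ the regret is eventually $O(\sqrt T)$. Step 4 of ProbeRank is a longest-path problem on $K^{O(\log T)}$ nodes, so it takes quasi-polynomial time.

## 6. Related Work

The closest work is that of Zoghi et al. (2017) and its successors. TopRank (Lattimore et al., 2018) has regret $O(KL\Delta^{-1}\log T)$, and the same paper proves an $\Omega(\sqrt{KLT})$ minimax lower bound. UniRank (Gauthier et al., 2022) has asymptotic regret $O(L\Delta^{-1}\log T)$ for its own notion of gap. Both assume that sorting is optimal.

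The model of Li et al. (2019), with orthogonal features, contains all monotone instances. They remark that their assumptions do not make the sorted list optimal, and they measure regret against that list. Theorem 3 shows that their guarantee cannot be extended to the best list. We know of no earlier lower bound for monotone instances beyond those inherited from models in which sorting is optimal.

Optimal orders that differ from the sorted one are familiar in sponsored search (Kempe and Mahdian, 2008). Caragiannis and Rathi (2022) study the query complexity of ordering agents whose values decrease as more agents precede them. Their model has no counterpart of Assumption 5.

Several of our tools come from elsewhere. The change-of-measure arguments are standard (Lai and Robbins, 1985; Lattimore and Szepesvári, 2020). Hiding a small gain in a monotone response follows the pricing lower bound of Kleinberg and Leighton (2003). The exponent $K/(K+1)$ is that of Lipschitz bandits in dimension $K-1$ (Kleinberg et al., 2008). Our multiscale packing is in the spirit of those for monotone densities (Birgé, 1987). Removing the largest items to make room for rounding comes from bin packing (Fernandez de la Vega and Lueker, 1981). The thinning lemma combines that idea with a coloring theorem of Asinowski et al. (2013).

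## 7. Conclusions

We determined how far the guarantees for stochastic click bandits extend without optimal examination. For unrestricted rewards, the other five assumptions save a factor of $\Theta(\log T)$ over linear regret at subexponential horizons. An algorithm that is consistent on the larger class must also give up polynomial dependence on $K$ in the cascade model.

Two questions remain open. We have no matching lower bound when $\rho\ll K$ and $\log T\gg\max\{\rho,\sqrt K\}$. We also do not know whether the rate in Theorem 4(a) can be attained in polynomial time.

## References

- Asinowski, A., et al. Coloring hypergraphs induced by dynamic point sets and bottomless rectangles. arXiv:1302.2426, 2013.
- Audibert, J.-Y., Bubeck, S., and Lugosi, G. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
- Birgé, L. Estimating a density under order restrictions: Nonasymptotic minimax risk. *Annals of Statistics*, 1987.
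- Caragiannis, I. and Rathi, N. Optimizing over serial dictatorships. arXiv:2202.08097, 2022.
- Chapelle, O. and Zhang, Y. A dynamic Bayesian network click model for web search ranking. *WWW*, 2009.
- Craswell, N., Zoeter, O., Taylor, M., and Ramsey, B. An experimental comparison of click position-bias models. *WSDM*, 2008.
- Fernandez de la Vega, W. and Lueker, G. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1981.
- Gauthier, C.-S., Gaudel, R., and Fromont, E. UniRank: Unimodal bandit algorithm for online ranking. *ICML*, 2022.
- Kempe, D. and Mahdian, M. A cascade model for externalities in sponsored search. *WINE*, 2008.
- Kleinberg, R. and Leighton, T. The value of knowing a demand curve. *FOCS*, 2003.
- Kleinberg, R., Slivkins, A., and Upfal, E. Multi-armed bandits in metric spaces. *STOC*, 2008.
- Kveton, B., Szepesvári, C., Wen, Z., and Ashkan, A. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.
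- Lagrée, P., Vernade, C., and Cappé, O. Multiple-play bandits in the position-based model. *NIPS*, 2016.
- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- Lattimore, T., Kveton, B., Li, S., and Szepesvári, C. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Li, S., Lattimore, T., and Szepesvári, C. Online learning to rank with features. *ICML*, 2019.
- Richardson, M., Dominowska, E., and Ragno, R. Predicting clicks: Estimating the click-through rate for new ads. *WWW*, 2007.
- Zoghi, M., Tunys, T., Ghavamzadeh, M., Kveton, B., Szepesvári, C., and Wen, Z. Online learning to rank in stochastic click models. *ICML*, 2017.

## A. Notation

| Symbol | Definition |
|---|---|
| $S_k$ | Set of the first $k$ items of a list |
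| $\chi(S)$ | Examination probability of the position after $S$ |
| $N_S(d)$ | Number of items of $S$ at least as attractive as $d$ |
| $S\preceq S'$ | $N_S(d)\le N_{S'}(d)$ for all $d$ |
| $\Delta$, $\rho$ | Lower bound on the gaps, upper bound on $r^*$ |
| $\lambda$ | $\log(2K/\rho)$ |
| $z(S)$ | Cumulative group counts of $S$ |
| $U(S)$ | Probe of a canonical set $S$ |
| $\underline r$ | Pessimistic reward, defined in (3) |

## B. Proof of Theorem 3

Fix weights $1=w(1)>\dots>w(L)>w(L+1)=0$, and let $\alpha=w/3$. Define the metric

$$D(S,S')=\sum_{d=1}^L\big(w(d)-w(d+1)\big)\,|N_S(d)-N_{S'}(d)|.$$

Summation by parts gives $D(S,S')=w(S')-w(S)$ whenever $S\preceq S'$. In particular, $w$ is nondecreasing under $\preceq$.

**Lemma 8.** *Let $\beta\ge0$ and $\varepsilon>0$. Let $\mathcal C$ be a family of subsets of $\{2,\dots,L\}$, each with fewer than $K$ items, at pairwise distance at least $2\varepsilon$. Suppose that each $C\in\mathcal C$ satisfies one of the following:*

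*(i) $w(C)=\beta+\varepsilon$;*

*(ii) $\beta+\varepsilon\le w(C)\le\beta+1/2$, and $C$ contains an item of weight at least $1/2$.*

*If $|\mathcal C|\ge8K\max\{1,\varepsilon^2T\}$, then every agent has regret at least $\varepsilon T/6$ on some monotone instance with attraction probabilities $\alpha$ and $r^*=(\beta+\varepsilon+1)/3$.*

*Proof.* **Instances.** Let $\psi(x)=\min\{1,\max\{0,x\}\}$ and $h_C=\beta+\varepsilon+1-w(C)$. In both cases $h_C\in[1/2,1]$. Define

$$\chi_0(S)=\psi(\beta+1-w(S)),\qquad \chi_C(S)=\max\{\chi_0(S),\ h_C\mathbf 1\{S\preceq C\}\}.$$

Both functions are nonincreasing under $\preceq$ and equal one at $\emptyset$. Let all indicators $X_t(S)$ and $A_t(d)$ be independent. By Lemma 1, the resulting instances are monotone. Since $S\preceq C$ implies $w(S)\le w(C)$,

$$\chi_0(S)\le\chi_C(S)\le\psi(\beta+\varepsilon+1-w(S))\le\chi_0(S)+\varepsilon. \tag{4}$$

If $w(S)\le w(C)-\varepsilon$, then $\chi_0(S)\ge h_C$. Hence $\chi_C$ and $\chi_0$ agree outside

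$$B_C=\{S:\ S\preceq C,\ w(S)>w(C)-\varepsilon\}.$$

Every $S\in B_C$ has $D(S,C)<\varepsilon$, so the families $B_C$ are disjoint.

**Rewards.** For real $x$ and $a\in[0,1]$, we have $a\psi(x)\le x_+-(x-a)_+$. Telescoping shows that, for any list and any $x\ge0$,

$$\sum_k\psi(x-w(S_{k-1}))\,w(d_k)\le x .$$

Therefore, in instance $C$, a list with no prefix in $B_C$ has reward at most $(\beta+1)/3$. By (4), every list has reward at most $(\beta+\varepsilon+1)/3$.

The latter value is attained by a list that starts with $C$ in increasing order of weight, followed by item 1. Indeed, all items of $C$ are then examined with probability one. In case (i), this holds because $h_C=1$. In case (ii), it holds because each proper prefix of $C$ weighs at most $\beta$. The reward is thus at least $(w(C)+h_C)/3=(\beta+\varepsilon+1)/3$.

**Information.** Let $Y_C$ be the number of pairs $(t,k)$ for which the prefix above position $k$ at time $t$ lies in $B_C$. Since $\sum_CY_C\le KT$, some $C$ has $\mathbb E_0Y_C\le KT/|\mathcal C|$. Fix this $C$.

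Given the list, the clicks are independent. Consider a position with item $d$ and prefix $S\in B_C$. Its click probabilities in the two instances are $p=\chi_0(S)\alpha(d)$ and $q=\chi_C(S)\alpha(d)$. Because $\chi_C(S)\ge1/2$ and $\alpha(d)\le1/3$, their Bernoulli divergence satisfies

$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{\varepsilon^2\alpha(d)^2}{(\alpha(d)/2)(2/3)}\le\varepsilon^2 .$$

By the chain rule, the laws of the two histories satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_C)\le\varepsilon^2\mathbb E_0Y_C\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $Z\le\min\{T,Y_C\}$ be the number of steps with a prefix in $B_C$. Then $\mathbb E_CZ\le T/8+T/4\le T/2$. Every other step has regret at least $\varepsilon/3$ in instance $C$. ∎

### Part (a)

**Parameters.** Let $W=\max\{\rho,\sqrt K\}$ and

$$v=\frac\rho{32},\quad J=\Big\lfloor\log_2\frac{2K}W\Big\rfloor,\quad m=\Big\lceil\frac{40\log T}J\Big\rceil,\quad n=\Big\lceil\frac{2v}m\Big\rceil,\quad a=\frac v{mnJ}\le\frac12 .$$

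The hypotheses give $T\ge K\ge W\ge700\log2>24$. We have $1\le J\le\log_2(2K)\le\min\{K,3\log T\}$, and so

$$m\le\frac{43\log T}J\le\frac W{16}.$$

It follows that $mn\le2v+m\le W/8$, and therefore

$$4mn2^J\le K. \tag{5}$$

Also $(2K/W)^2\ge2K/\rho$, so $J\ge\frac12\log_2(2K/W)\ge\lambda/4$.

**Items.** Item 1 has weight one. For each scale $j=0,\dots,J-1$, let $n_j=n2^j$ and $s_j=a2^{-j}/(8mn_j)$. Scale $j$ has $4mn_j$ items, with weights

$$a2^{-j}-is_j,\qquad 0\le i<4mn_j .$$

These weights lie in $(a2^{-j-1},a2^{-j}]$. By (5), the scales use fewer than $K$ items in total. Give the remaining items the weights $ia2^{-J}/L$ for $i=1,2,\dots$.

By (5), $s_j\ge a2^{-J}/L$ for all $j$, and $a2^{-J}\ge4v/(JK)\ge1/(8K^2)$. So all gaps of $\alpha$ are at least $1/(24L^3)\ge L^{-4}$.

**Packing.** Cut scale $j$ into $m$ cells of $4n_j$ consecutive items, and cut each cell into four consecutive quarters. A word in $\{0,1\}^{mJ}$ has one bit per cell and defines a set $C$. A zero selects the two outer quarters of the cell, and a one selects the two inner quarters.

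Both choices have the same size and the same weight. Hence all these sets have a common weight. Each scale contributes between $mna$ and $2mna$, so the common weight lies in $[v,2v]$.

Now compare two sets $C$ and $C'$. The difference $N_C-N_{C'}$ vanishes at the end of each cell. In a cell of scale $j$ where the words differ, it moves in unit steps from $0$ to $\pm n_j$, then to $\mp n_j$, and back to $0$. This cell contributes $2n_j^2s_j=na/(4m)$ to $D(C,C')$.

By Lemma 12, there are at least $e^{mJ/8}\ge T^5$ words at pairwise Hamming distance at least $mJ/4$. Their sets are at pairwise distance at least $naJ/16=2\varepsilon$, where $\varepsilon=v/(32m)$.

**Conclusion.** Let $\beta=w(C)-\varepsilon\ge0$. Since $T^5\ge8K^3T\ge8K\max\{1,\varepsilon^2T\}$, Lemma 8 applies in case (i). The instances have $r^*\le(2v+1)/3\le\rho$, and

$$R^\star(T)\ge\frac{\varepsilon T}6=\frac{\rho T}{6144\,m}\ge\frac{\rho\lambda T}{6144\cdot172\,\log T}.\qquad∎$$

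### Part (b)

Let $u=\lceil1024\,T^{1/(K+1)}\rceil$, so that $Ku\le L$. Set $w(1+i)=1-i/(2Ku)$ for $0\le i\le(K-1)u$. These weights are at least $1/2+1/(2K)$. Give the remaining items the weights $i/(2L)$ for $i=1,2,\dots$. All gaps of $\alpha$ are at least $1/(6L)$.

Cut items $2,\dots,1+(K-1)u$ into $K-1$ blocks of $u$ consecutive items. For $x\in[u]^{K-1}$, let $C_x$ contain the $x_i$-th item of each block $i$. Then

$$D(C_x,C_y)=\frac{\|x-y\|_1}{2Ku}.$$

An $\ell_1$-ball of radius $K$ in $\mathbb Z^{K-1}$ has at most $2^{K-1}\binom{2K-1}{K-1}\le8^{K-1}$ points. A greedy choice therefore gives at least $(u/8)^{K-1}$ sets at pairwise distance at least $2\varepsilon$, where $\varepsilon=1/(4u)\le1/4$.

The weights of these sets lie in $[1/2,K-1]$. So, for some $\beta\ge0$, at least a $1/(4K)$ fraction of them have weights in $[\beta+1/4,\beta+1/2]$. Let $\mathcal C$ be this subfamily. Since $128^{K-1}\ge32K^2$,

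$$|\mathcal C|\ge\frac{128^{K-1}}{4K}\,T^{\frac{K-1}{K+1}}\ge8K\,T^{\frac{K-1}{K+1}}\ge8K\max\{1,\varepsilon^2T\}.$$

Lemma 8 applies in case (ii), and gives $R^\star(T)\ge T/(24u)\ge T^{K/(K+1)}/24600$. ∎

## C. Proof of Theorem 4

Let $\mathcal E$ be the event that every click rate $\hat\alpha(d)$ or $\hat p$ computed by the algorithm is within $\eta$ of its mean. Each rate uses $n$ fresh samples. By Hoeffding's inequality, it fails with probability at most $2T^{-2}$.

In both algorithms $\eta\le\Delta/4$. So on $\mathcal E$ the estimated order is correct, and for all $d$ and all $e>d$,

$$3\Delta/4\le\hat\alpha(d)\le2\alpha(d),\qquad \alpha(d)-\alpha(e)\le2(\hat\alpha(d)-\hat\alpha(e)). \tag{6}$$

### Part (a)

If $m<8$, then $\log T<160\lambda$ and the trivial bound $\rho T$ suffices. Assume that $m\ge8$.

**Exploration.** We have $K\le L\le1/\Delta\le T^{1/8}$ and $m\le\log T$, so $n\le17\sqrt T\log^3T$. By Lemma 9 below, the algorithm computes at most $L+4e^{5m\lambda}\le5T^{1/4}$ click rates. Exploration therefore costs at most $85\rho T^{3/4}\log^3T$. The complement of $\mathcal E$ costs at most $10\rho$.

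**Commitment.** On $\mathcal E$, we have $|\hat p-\chi(U)\hat\alpha(d)|\le2\eta$. By (6), $|\hat\chi(U)-\chi(U)|\le3\eta/\Delta$. The objective in step 4 is thus within $4K\eta/\Delta=1/m$ of $\underline r$ on every canonical list. By (3) and Lemma 11 below, the chosen list has reward at least

$$r^*-\frac{8\rho}m-\frac2m\ \ge\ r^*-\frac{10\rho}m .$$

Since $m\ge\log T/(40\lambda)$ and $\lambda\ge\log2$, the total regret is $O(\rho\lambda T/\log T)$. ∎

**Lemma 9.** *There are at most $4e^{5m\lambda}$ probes.*

*Proof.* Step 2 creates $M\le1+m\log(1+K/\rho)\le1+m\lambda$ groups. The grid satisfies

$$y_{j+1}-y_j=1+\Big\lfloor\frac\rho m\Big\rfloor+\Big\lfloor\frac{y_j+1}{3m}\Big\rfloor\ge\max\Big\{\frac\rho m,\frac{y_j}{3m}\Big\}\ge\frac{\rho+y_j}{4m}.$$

Hence $\rho+y_j\ge\rho(1+\frac1{4m})^j\ge\rho e^{j/(5m)}$, and $y_j\ge K$ once $j\ge5m\lambda$. So $\mathrm{up}(z(S))$ is a nondecreasing sequence of length $M$ over $g\le2+5m\lambda$ grid points. The number of such sequences is

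$$\binom{M+g-1}{M}\le2^{2+6m\lambda}\le4e^{5m\lambda}.\qquad∎$$

**Lemma 10 (thinning).** *For any list $\mathcal R$ in a monotone instance, there are sets $\emptyset=Q_0\subseteq Q_1\subseteq\dots\subseteq Q_K$, with $Q_k\subseteq S_k$ and $|Q_k\setminus Q_{k-1}|\le1$, such that*

*(i) $\mathrm{up}(N_{Q_k}(d))\le N_{S_k}(d)$ for all $k$ and $d$;*

*(ii) $\sum_{k=1}^K\chi(S_{k-1})\,\alpha(Q_k\setminus Q_{k-1})\ge(1-1/m)\,r(\mathcal R)-b$.*

*Proof.* Insert the items of $\mathcal R$ on a line in the order of the list, placing item $d$ at $\alpha(d)$. Color them with $m$ colors as in Lemma 13. Delete a color whose items contribute at most $r(\mathcal R)/m$ to the sum that defines $r(\mathcal R)$.

Let $P_k$ be the set of undeleted items in $S_k$. Let $Q_k$ be $P_k$ without its $b$ most attractive items, or the empty set if $|P_k|\le b$. An item that has left the top $b$ cannot return when more items arrive, so $Q_{k-1}\subseteq Q_k$. The size $|Q_k|=(|P_k|-b)_+$ grows by at most one per step.

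For (i), let $y=N_{Q_k}(d)$. The case $y=0$ is trivial. If $y\ge1$, then the top $b$ items of $P_k$ also lie in $[d]$, so $N_{P_k}(d)=y+b$. The set $S_k\cap[d]$ has at least $y$ items. It therefore contains $\lfloor y/(3m)\rfloor$ disjoint runs of $3m$ items that are consecutive on the line at time $k$. Each run contains a deleted item. Thus

$$N_{S_k}(d)\ge y+b+\lfloor y/(3m)\rfloor=\varphi(y),$$

and (1) gives the claim.

For (ii), let $\chi_k=\chi(S_{k-1})$ for $k\le K$, and let $\chi_{K+1}=0$. This sequence is nonincreasing, $\chi_1=1$, and $\alpha(Q_k)\ge\alpha(P_k)-b$. Summing by parts twice,

$$\begin{aligned}\sum_k\chi_k\,\alpha(Q_k\setminus Q_{k-1})&=\sum_k(\chi_k-\chi_{k+1})\,\alpha(Q_k)\\&\ge\sum_k(\chi_k-\chi_{k+1})\,\alpha(P_k)-b\\&=\sum_k\chi_k\,\alpha(P_k\setminus P_{k-1})-b .\end{aligned}$$

The last sum is at least $(1-1/m)\,r(\mathcal R)$ by the choice of the color. ∎

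**Lemma 11.** *On $\mathcal E$, if $m\ge8$, some canonical list has $\underline r\ge r^*-8\rho/m$.*

*Proof.* Let $d$ and $e$ be in the same group. Then $\hat\alpha(e)+\rho/K\ge\exp(-1/m)\,(\hat\alpha(d)+\rho/K)$, so $\hat\alpha(d)-\hat\alpha(e)\le(\hat\alpha(d)+\rho/K)/m$. Therefore

$$\alpha(e)\ge\Big(1-\frac4m\Big)\alpha(d)-\frac{2\rho}{Km}. \tag{7}$$

This follows from (6) if $e>d$, and is trivial otherwise.

Apply Lemma 10 to an optimal list. Let $\tilde Q_k$ be the canonical set with $z(\tilde Q_k)=z(Q_k)$. These sets are nested. Whenever $Q_k$ gains an item $d$, the set $\tilde Q_k$ gains an item $e$ from the same group. List the gained items in order of appearance, and extend them to a canonical list $\tilde{\mathcal R}$ of length $K$.

The item gained at step $k$ is shown directly after $\tilde Q_{k-1}$. By (2) and Lemma 10(i), applied to the last item of each group,

$$z(U(\tilde Q_{k-1}))\le\mathrm{up}(z(Q_{k-1}))\le z(S_{k-1}).$$

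Lemmas 1 and 2 give $\chi(U(\tilde Q_{k-1}))\ge\chi(S_{k-1})$. Now (7), Lemma 10(ii), $r^*\le\rho$ and $b\le\rho/m$ yield

$$\underline r(\tilde{\mathcal R})\ge\Big(1-\frac4m\Big)\Big(r^*-\frac{2\rho}m\Big)-\frac{2\rho}m\ge r^*-\frac{8\rho}m .\qquad∎$$

### Part (b)

Step 1 and the complement of $\mathcal E$ together cost $O(KL\Delta^{-2}\log T)$. Condition on the data of step 1, and suppose that $\mathcal E$ holds.

**Approximation.** By (6), attraction probabilities within a group differ by at most $2/M$. Take an optimal list, and replace the $j$-th item that it shows from each group by the $j$-th least attractive item of that group. The new list is canonical and has the same count vectors. By Lemmas 1 and 2, no examination probability decreases. Replacing the last item by the best remaining one cannot decrease the reward. So step 3 includes a list with reward at least $r^*-2K/M\ge r^*-4/u$.

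**Learning.** The lists in step 3 are the paths with $K$ edges in the following graph. Its nodes are a sink and the canonical sets with fewer than $K$ items. An edge $(S,d)$ appends item $d$ to $S$, and each set of size $K-1$ has a single edge to the sink.

The number of such sets is

$$V\le\binom{M+K-1}{K-1}\le(e(u+1))^{K-1}\le(6u)^{K-1}.$$

Each set has at most $K-1$ incoming edges, so there are at most $KV$ edges in total. Give edge $(S,d)$ the loss $1-X_t(S)A_t(d)$, which is observed whenever the edge is used.

Since $K^2\le4^{K-1}$, we have $K^2V\le(24u)^{K-1}\le T^{(K-1)/(K+1)}$. By Lemma 14, the regret against the best path is at most $2\sqrt{2K^2VT}\le3T^{K/(K+1)}$. Finally, $u\ge T^{1/(K+1)}/48$, so the approximation costs at most $4T/u\le192\,T^{K/(K+1)}$. ∎

## D. Proofs of Theorem 6 and Proposition 7

### Proof of Theorem 6

**The cascade model.** Let $\varepsilon=1/(KL)$. For $d\ge2$, set $w(d)=(L+1-d)\varepsilon<1/K$ and $\alpha(d)=1-e^{-w(d)}$. Set $\alpha(1)=1-\varepsilon/2$. All gaps, and also $1-\alpha(1)$, are at least $\varepsilon/3=\Delta$. The cascade model has $X_t(S)=\prod_{d\in S}(1-A_t(d))$, with mean $\chi_0(S)$. Its optimal reward is $1-q$, where

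$$q=\prod_{d\le K}(1-\alpha(d))\ge\frac{\varepsilon}{2e}\ge\frac\varepsilon6 .$$

**The alternatives.** Let $C\subseteq\{2,\dots,L\}$ have $K-1$ items, with $C\ne\{2,\dots,K\}$. Instance $C$ differs from the cascade model in one indicator. It replaces $X_t(C)$ by the maximum of $X_t(C)$ and an independent Bernoulli variable with mean

$$p=\frac{e^\varepsilon-1}{e^{w(C)}-1}\le\frac{\varepsilon}{w(C)}\le\frac13 .$$

The inequalities follow from convexity and $w(C)\ge3\varepsilon$. Since $\chi_0(C)=e^{-w(C)}$, the new mean is $e^\varepsilon\chi_0(C)$.

Any other set $S\preceq C$ avoids item 1 and has $w(S)\le w(C)-\varepsilon$, because the weights are distinct positive multiples of $\varepsilon$. Thus $\chi_0(S)\ge e^\varepsilon\chi_0(C)$, and Assumptions 4 and 5 hold by Lemma 1. The new indicator is independent of $A_t(d)$ for $d\notin C$, so Assumption 2 holds too. Only the last position is affected, so $r^*\le2$ and the instance is in $\mathcal M(\Delta,2)$.

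**Regret.** Call a list a *$C$-list* if $S_{K-1}=C$. Such a list contains an item outside $[K]$. In the cascade model, its reward is therefore at most $1-qe^\varepsilon$, and its regret is at least $g:=\varepsilon^2/6$.

In instance $C$, showing $C$ and then item 1 has reward

$$1-\chi_0(C)+e^\varepsilon(1-\varepsilon/2)\chi_0(C)\ge1 .$$

Lists that are not $C$-lists keep their cascade rewards, so each of them has regret at least $q\ge g$.

**Information.** The click distributions of the two instances differ only on $C$-lists. There, the likelihood ratio of the cascade model to instance $C$ is at most $1/(1-p)\le3/2$. Let $Y_C$ be the number of $C$-lists shown. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_C)\le\mathbb E_0Y_C$. By the Bretagnolle–Huber inequality, the regrets in the two instances satisfy

$$R_0(T)+R_C(T)\ge\frac{gT}2\big(\mathbb P_0(Y_C>T/2)+\mathbb P_C(Y_C\le T/2)\big)\ge\frac{gT}4\,e^{-\mathbb E_0Y_C}.$$

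Consistency now implies $\mathbb E_0Y_C\ge(1-o(1))\log T$. A list is a $C$-list for at most one $C$, so $R_0(T)\ge g\sum_C\mathbb E_0Y_C$. The sum has $\binom{L-1}{K-1}-1$ terms. ∎

### Proof of Proposition 7

In this proof, items are indexed by the names that the agent sees. Fix $\alpha\in[0.4,0.5]^L$, and draw a set $H$ of $K/2$ items uniformly at random. Let $\chi_H(S)=1$ if $|S|<K/4$ or $S\subseteq H$, and let $\chi_H(S)=0$ otherwise. Assumptions 1–4 hold.

Until the agent shows a list with $S_{K/4}\subseteq H$, its feedback is the same as under $\chi(S)=\mathbf 1\{|S|<K/4\}$, which does not depend on $H$. A fixed set of $K/4$ items lies in $H$ with probability at most $2^{-K/4}$. So, with probability at least $1/2$, no such list is shown in $T$ steps.

In that case, every list shown has reward at most $K/8$. A list that starts with $H$ has reward at least $K/5$. Hence the regret is at least $3KT/80$ for some $H$.

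Equally spaced attraction probabilities give (i). For (ii), apply the argument with $\alpha\equiv1/2$ and fix the resulting $H$. Perturb $\alpha$ so that its values are distinct and the smallest ones belong to $H$. Then $\chi_H$ also satisfies Assumption 5. For a fixed agent and horizon, the regret is continuous in $\alpha$, so it exceeds $KT/30$ when the perturbation is small enough. ∎

## E. Technical Lemmas

The following results are known.

**Lemma 12 (Varshamov–Gilbert).** *The cube $\{0,1\}^q$ contains at least $e^{q/8}$ words at pairwise Hamming distance at least $q/4$.*

*Proof.* By Hoeffding's inequality, a ball of radius $q/4$ contains at most $2^qe^{-q/8}$ words. Choose the words greedily. ∎

**Lemma 13 (Asinowski et al., 2013, Theorem 3.1).** *Let finitely many distinct points be inserted on a line, one at a time. They can be colored with $m$ colors so that, at every time, any $3m-2$ consecutive points among those present include all $m$ colors.*

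**Lemma 14 (Audibert et al., 2014, Section 3).** *Let each action be a $K$-element subset of a set of $E$ coordinates. Suppose that each coordinate has a loss in $[0,1]$ at each step, and that the agent observes the losses of the coordinates it chooses. There is an algorithm whose expected total loss in $T$ steps exceeds that of any fixed action by at most $2\sqrt{2KET}$.*
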